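# A LOGARITHMIC THRESHOLD FOR SECANT STEP SIZES IN THE HYBRID STEEPEST DESCENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive mapping with a fixed point on a real Hilbert space, and let $F$ be strongly monotone and boundedly Lipschitz continuous. The self-adaptive hybrid steepest descent algorithm of He, Liu and Qin for $\mathrm{VI}(Fix(T),F)$ computes its step sizes from secants of $F$ between the iterate and an auxiliary orbit of $T$. We ask whether the previous iterate can replace this orbit. For the control sequence $\lambda_n=(\log n)^p/n$, we prove strong convergence if $-1\le p<1$. If $p>1$, or if $\lambda_n=n^{-\alpha}$ with $0<\alpha<1$, the iterates can tend to infinity in the plane. The case $p=1$ is left open. We also show that the original algorithm tolerates no modulus of continuity weaker than Lipschitz for general $T$, whereas its critical Hölder exponent is $1/2$ for projections. Finally, secants from the farther of the two starting points give strong convergence, under the usual conditions on $\lambda_n$, for every solvable problem whose operator is strongly monotone and bounded on bounded sets.

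**Keywords.** Variational inequality; Hybrid steepest descent method; Secant step size; Boundedly Lipschitz continuous operator; Nonexpansive mapping.

**AMS Subject Classification:** 47J20, 47J25, 47H09, 65K15.

## 1. INTRODUCTION

Let $\mathscr H$ be a real Hilbert space, $C\subset\mathscr H$ a nonempty closed convex set and $F:\mathscr H\to\mathscr H$ an operator. The variational inequality $\mathrm{VI}(C,F)$, which goes back to Stampacchia [1], asks for $x^*\in C$ with
$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

When $C$ is the fixed point set $Fix(T)$ of a nonexpansive mapping $T$, the hybrid steepest descent method solves (1.1) without projecting onto $C$. For Lipschitz continuous and strongly monotone $F$, it was developed by Deutsch and Yamada [2], Yamada [3], and Xu and Kim [4]. He and Xu [5] treated operators that are Lipschitz continuous only on bounded sets, with known constants. He, Liu and Qin [6] removed the need for these constants. Their iteration is
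$$x_{n+1}=T\Big(x_n-\lambda_n\frac{\eta_n}{L_n^2}Fx_n\Big),$$
where $\eta_n$ and $L_n$ estimate the monotonicity and Lipschitz constants of $F$ from the secants seen so far. Related estimates for $T=P_C$ were used by He, Liu and Gibali [7].

The secants in [6] are unusual. They join $x_n$ to the point $T^{n-1}x_0$ of a second sequence, and this doubles the number of evaluations of both $T$ and $F$. Most adaptive methods use the secant between $x_n$ and $x_{n-1}$, which costs nothing; see Malitsky [8], Malitsky and Mishchenko [9], and the recent papers [10, 11]. In those methods, constraints enter through a projection or a proximal mapping. To our knowledge, it has not been asked whether the second sequence is needed for a general nonexpansive mapping.

In this paper we show that the answer depends on $\lambda_n$, and that it changes at $\lambda_n=(\log n)/n$. For $\lambda_n=(\log n)^p/n$ with $-1\le p<1$, consecutive secants give strong convergence for all boundedly Lipschitz continuous, strongly monotone $F$ (Theorem 3.2). For $p>1$, and for $\lambda_n=n^{-\alpha}$ with $0<\alpha<1$, they can fail even when $F$ is the gradient of a separable strongly convex function on $\mathbb R^2$ (Theorem 3.3). In that example, an oscillation of $T$ keeps consecutive iterates apart and hides the steep growth of $F$ in another direction.

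We then examine the orbit itself. The algorithm of [6] can converge to a wrong point under any modulus of continuity weaker than Lipschitz, although Hölder exponents above $1/2$ suffice for projections (Theorem 3.6). A third choice of secants needs no extra evaluations. It converges for all the control sequences of [6], provided that $F$ is strongly monotone and bounded on bounded sets and that a solution exists (Theorem 3.7).

Section 2 collects the tools. Section 3 contains the algorithm, the results and their proofs.

## 2. PRELIMINARIES

**Definition 2.1.** Let $T,F:\mathscr H\to\mathscr H$.

(i) $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. It is *firmly nonexpansive* if $2T-I$ is nonexpansive.

(ii) $F$ is *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$.

(iii) $F$ is *boundedly Lipschitz continuous* (*boundedly $\beta$-Hölder continuous*) if its restriction to each bounded set is Lipschitz continuous ($\beta$-Hölder continuous).

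Our standing assumption is the following.

**(A)** $T$ is nonexpansive, $F$ is $\eta$-strongly monotone and bounded on bounded sets, and $\mathrm{VI}(Fix(T),F)$ has a solution $x^*$.

**Remark 2.2.** The solution is unique by strong monotonicity. It exists if $Fix(T)\ne\emptyset$ and $F$ is continuous [12]. Thus (A) covers all problems considered in [6].

**Lemma 2.3.** [13] *If $T$ is nonexpansive, $y_n\rightharpoonup y$ and $\|y_n-Ty_n\|\to0$, then $y\in Fix(T)$.*

**Lemma 2.4.** [14] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\sigma_n+\varepsilon_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $\limsup\sigma_n\le0$, $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. Then $a_n\to0$.*

The next lemma reduces convergence to boundedness. Its proof compares the iterates with Halpern's iteration [15, 16], an idea used by Suzuki [17] and by Aoyama and Kimura [18].

**Lemma 2.5.** *Assume* (A). *Let $s_n\in(0,1/\eta)$ satisfy $s_n\to0$, $\sum s_n=\infty$ and $|s_n-s_{n-1}|\le o(s_n)+\varepsilon_n$, where $\varepsilon_n\ge0$ is summable. If the sequence $x_{n+1}=T(x_n-s_nFx_n)$ is bounded, then $x_n\to x^*$.*

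*Proof.* Put $\gamma_n=\eta s_n$, $v=x^*-\eta^{-1}Fx^*$, $y_1=x^*$ and $y_{n+1}=T((1-\gamma_n)y_n+\gamma_nv)$. Then $\|y_n-x^*\|\le\|v-x^*\|$, and
$$\|y_{n+1}-y_n\|\le(1-\gamma_n)\|y_n-y_{n-1}\|+O(|s_n-s_{n-1}|).$$
By Lemma 2.4, $\|y_{n+1}-y_n\|\to0$, and hence $\|y_n-Ty_n\|\to0$. Lemma 2.3 and (1.1) give $\limsup\langle v-x^*,y_n-x^*\rangle\le0$. Since
$$\|y_{n+1}-x^*\|^2\le(1-\gamma_n)\|y_n-x^*\|^2+2\gamma_n\langle v-x^*,y_n-x^*\rangle+O(\gamma_n^2),$$
Lemma 2.4 yields $y_n\to x^*$. Next,
$$\|x_{n+1}-y_{n+1}\|^2\le\|x_n-y_n\|^2-2s_n\langle Fx_n-Fx^*-\eta(y_n-x^*),x_n-y_n\rangle+O(s_n^2).$$
As $\{Fx_n\}$ is bounded and $y_n\to x^*$, the inner product is at least $\eta\|x_n-y_n\|^2-o(1)$. Lemma 2.4 now gives $\|x_n-y_n\|\to0$. □

We use the conditions of [6] on a control sequence $\{\lambda_n\}\subset(0,1)$:

(C1) $\lambda_n\to0$;

(C2) $\sum\lambda_n=\infty$;

(C3) $\sum|\lambda_{n+1}-\lambda_n|<\infty$, or $\lambda_{n+1}/\lambda_n\to1$.

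## 3. MAIN RESULTS

We state the method for an arbitrary sequence of reference points $u_n$. The algorithm of [6] is the case $u_n=T^{n-1}x_0$.

**Algorithm 3.1.** (Hybrid steepest descent with secant step sizes)

**Step 1:** Take $x_0\ne x_1$, set $n:=1$ and compute
$$\eta_0=\frac{\langle Fx_1-Fx_0,x_1-x_0\rangle}{\|x_1-x_0\|^2},\qquad L_0=\frac{\|Fx_1-Fx_0\|}{\|x_1-x_0\|}.$$

**Step 2:** If $x_n=u_n$, put $\eta_n=\eta_{n-1}$ and $L_n=L_{n-1}$. Otherwise put
$$\eta_n=\min\Big\{\eta_{n-1},\frac{\langle Fx_n-Fu_n,x_n-u_n\rangle}{\|x_n-u_n\|^2}\Big\},\qquad L_n=\max\Big\{L_{n-1},\frac{\|Fx_n-Fu_n\|}{\|x_n-u_n\|}\Big\}.$$

**Step 3:** With $\mu_n=\eta_n/L_n^2$ and $s_n=\lambda_n\mu_n$, compute
$$x_{n+1}=T(x_n-s_nFx_n).\tag{3.1}$$
Increase $n$ by one and go to Step 2.

We have $\eta\le\eta_n\le\eta_0\le L_0\le L_n$, and $\mu_n$ is nonincreasing. Moreover,
$$|s_n-s_{n-1}|\le|\lambda_n-\lambda_{n-1}|\mu_n+(\mu_{n-1}-\mu_n).$$
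Under (A) and (C1)–(C3), Lemma 2.5 therefore shows that
$$\{x_n\}\text{ bounded and }\sum s_n=\infty\quad\Longrightarrow\quad x_n\to x^*.\tag{3.2}$$
The series diverges whenever $\{L_n\}$ is bounded. Writing $F_n=Fx_n$ and $R_n=\|x_n-x^*\|$, we also have
$$R_{n+1}^2\le R_n^2-2s_n\langle F_n,x_n-x^*\rangle+s_n^2\|F_n\|^2,\qquad \langle F_n,x_n-x^*\rangle\ge\eta R_n^2-\|Fx^*\|R_n.\tag{3.3}$$

We begin with consecutive secants.

**Theorem 3.2.** *Let $T$ be nonexpansive with $Fix(T)\neq\emptyset$, and let $F$ be strongly monotone and boundedly Lipschitz continuous. Put $\omega_n=n\lambda_n$ and $\delta_n=|\omega_n-\omega_{n-1}|$, and suppose that*

(i) $\sum\lambda_n=\infty$;

(ii) $n\delta_n/\min\{1,\omega_n\}\to0$;

(iii) $\sum\delta_n^2/\lambda_n<\infty$.

*Then Algorithm 3.1 with $u_n=x_{n-1}$ converges strongly to $x^*$.*

*Proof.* By (ii), $\omega_n=o(\log n)$ and $\omega_n/\omega_{n-1}=1+o(1/n)$, so (C1)–(C3) hold. If $\{x_n\}$ is bounded, then so is $\{L_n\}$, and (3.2) applies. It therefore suffices to prove boundedness. The main task is to bound $s_n\|F_n\|$.

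Multiplying $F$ by a positive number does not change the iterates, so we may assume $L_0=1$. Then $\nu_n:=\sqrt{\mu_n}$ satisfies $\nu_n\le1$ and $\nu_nL_n\le1$. Define
$$d_n=\|x_{n+1}-x_n\|,\quad g_n=\nu_n\|F_n\|,\quad f_n=\mu_nF_n,\quad W_n=e^{16\omega_n\nu_n},\quad z_n=W_nd_n,$$
and $\chi_n=\omega_{n-1}(\nu_{n-1}-\nu_n)+\delta_n\nu_n\ge0$. Since $\omega_n\nu_n-\omega_{n-1}\nu_{n-1}\le2\delta_n\nu_n-\chi_n$, we have
$$W_n\le W_{n-1}e^{32\delta_n\nu_n-16\chi_n}\le W_{n-1}e^{16\delta_n}.\tag{3.4}$$
Also $1\le W_n\le e^{16\omega_n}=n^{o(1)}$. Take $m\ge2$ so large that, for all $n\ge m$,
$$e^{64\delta_n}\le1+\frac1{2n},\qquad\frac{\omega_n}{\omega_{n-1}}\le1+\frac1{2n},\qquad W_n^2(1+\omega_n)\le n^{1/4}.\tag{3.5}$$
One more requirement on $m$, involving only $\{\lambda_n\}$ and $\eta$, is imposed below. Choose a positive number
$$M\ge\max\{2z_m,\ W_mg_m,\ R_m,\ \|Fx^*\|/\sqrt\eta\}.$$
We prove by induction that $z_n\le M$ for all $n\ge m$. Let $N>m$, and assume this for $m\le n<N$. The letter $c$ denotes absolute constants.

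First, we bound $F_n$ and $x_n$ for $m\le n\le N$. From $\|F_n-F_{n-1}\|\le L_nd_{n-1}$ we get $g_n\le g_{n-1}+d_{n-1}$. By (3.4) and (3.5), for $n>m$,
$$W_ng_n\le\Big(1+\frac1{2n}\Big)(W_{n-1}g_{n-1}+M).$$
It follows inductively that
$$W_ng_n\le2Mn,\qquad s_n\|F_n\|=\frac{\omega_n\nu_ng_n}{n}\le\frac M8.\tag{3.6}$$
Since $s_n\le1$, (3.3) gives $R_{n+1}^2\le R_n^2+\|Fx^*\|^2/(2\eta)+M^2/64\le R_n^2+M^2$. Thus $R_n\le M\sqrt n$.

Next, we estimate the sums $S_n=\sum_{j=m+1}^n\langle f_{j-1},x_j-x_{j-1}\rangle$ for $m\le n\le N$. We have $\|f_n\|\le g_n\le2Mn$ and
$$\|f_j-f_{j-1}\|\le d_{j-1}+2(\nu_{j-1}-\nu_j)g_{j-1},$$
so $\sum_{j=m+1}^n\|f_j-f_{j-1}\|\le5Mn$. Summation by parts gives
$$S_n=\langle f_n,x_n-x^*\rangle-\langle f_m,x_m-x^*\rangle-\sum_{j=m+1}^n\langle f_j-f_{j-1},x_j-x^*\rangle,$$
and hence $|S_n|\le9M^2n^{3/2}$.

For $n>m$, put $\kappa_n=\omega_{n-1}/(n(n-1))$ and $b_n=W_{n-1}^2\kappa_n$. By (3.4) and (3.5), $b_n$ is nonincreasing and $b_n\le2n^{-7/4}$. A second summation by parts shows that, for $m<k\le N$,
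$$\Big|\sum_{n=k}^Nb_n(S_n-S_{n-1})\Big|\le9M^2\Big(2b_kk^{3/2}+\frac32\sum_{n=k+1}^Nb_nn^{1/2}\Big)\le cM^2m^{-1/4}.\tag{3.7}$$

We now derive a recursion for $z_n$, where $m<n\le N$. Since $T$ is nonexpansive and $s_n=\omega_n\mu_n/n$,
$$d_n\le\|A_n+\kappa_nf_{n-1}+J_n\|,$$
where
$$A_n=x_n-x_{n-1}-s_n(F_n-F_{n-1}),\qquad J_n=\frac{\omega_{n-1}\mu_{n-1}-\omega_n\mu_n}{n}F_{n-1}.$$
As $|\omega_{n-1}\mu_{n-1}-\omega_n\mu_n|\le2\nu_{n-1}\chi_n$, (3.6) yields $W_{n-1}\|J_n\|\le4M\chi_n$. Set
$$y_n=e^{32\delta_n\nu_n}W_{n-1}\|A_n+\kappa_nf_{n-1}\|.$$
Using (3.4), (3.5) and the inequality $te^{-t}\le1-e^{-t}$, we obtain
$$z_n\le e^{-16\chi_n}(y_n+8M\chi_n)\le e^{-16\chi_n}y_n+(1-e^{-16\chi_n})\frac M2\le\max\Big\{y_n,\frac M2\Big\}.\tag{3.8}$$

The definitions of $\eta_n$ and $L_n$ give
$$\|A_n\|^2\le(1-2s_n\eta_n+s_n^2L_n^2)d_{n-1}^2\le(1-s_n\eta_n)d_{n-1}^2\le e^{-\eta\lambda_n\nu_n^2}d_{n-1}^2.$$
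Furthermore,
$$64\delta_n\nu_n-\eta\lambda_n\nu_n^2\le\sigma_n:=\frac{1024\,\delta_n^2}{\eta\lambda_n},$$
and $\sum\sigma_n<\infty$ by (iii). Expanding the square, we get
$$y_n^2\le e^{\sigma_n}z_{n-1}^2+e^{64\delta_n\nu_n}W_{n-1}^2\big[2\kappa_n(S_n-S_{n-1})-2\kappa_ns_n\langle f_{n-1},F_n-F_{n-1}\rangle+\kappa_n^2\|f_{n-1}\|^2\big].$$
Here $1\le e^{64\delta_n\nu_n}\le1+1/(2n)$ and $\omega_{n-1},\omega_n\le n^{1/4}$. In addition,
$$W_{n-1}\kappa_n\|f_{n-1}\|\le\frac{2M\omega_{n-1}}n,\qquad W_{n-1}d_{n-1}\le M,\qquad W_{n-1}s_n\|F_n-F_{n-1}\|\le\frac{M\omega_n}n.$$
Consequently,
$$y_n^2\le z_{n-1}^2+2b_n(S_n-S_{n-1})+(e^{\sigma_n}-1+cn^{-3/2})M^2.\tag{3.9}$$

Let $k$ be the largest index in $[m,N]$ with $z_k\le M/2$. By (3.8), $z_n\le y_n$ for $k<n\le N$. Summing (3.9) over these $n$ and applying (3.7), we find
$$z_N^2\le M^2\Big(\frac14+cm^{-1/4}+\sum_{n>m}(e^{\sigma_n}-1)\Big).$$
The last requirement on $m$ is that the factor in parentheses be at most $1$. This completes the induction, so (3.6) holds for all $n\ge m$.

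Finally, put $\rho=M/8$, and let $K$ bound $\|F\|$ on the closed ball with center $x^*$ and radius $\rho$. Fix $n\ge m$. If $F_n=0$, then $R_{n+1}\le R_n$. Otherwise, strong monotonicity at $x_n$ and $q=x^*+\rho F_n/\|F_n\|$ gives
$$\langle F_n,x_n-x^*\rangle\ge\rho\|F_n\|+\eta\|x_n-q\|^2-K\|x_n-q\|.$$
If $R_n\ge\rho+K/\eta$, the right-hand side is at least $\rho\|F_n\|$, and (3.3) and (3.6) imply $R_{n+1}\le R_n$. In every case $R_{n+1}\le R_n+\rho$. Hence $\{x_n\}$ is bounded. □

Slightly larger control sequences destroy convergence.

**Theorem 3.3.** *Let $\lambda_n\to0$, and suppose that $n\lambda_n/(\log n)^p$ is eventually nondecreasing for some $p>1$. Then there are a nonexpansive $T:\mathbb R^2\to\mathbb R^2$ with $Fix(T)=\{0\}$, a boundedly Lipschitz continuous and $1$-strongly monotone operator $F(a,h)=(a,g(h))$, and starting points for which Algorithm 3.1 with $u_n=x_{n-1}$ satisfies $\|x_n\|\to\infty$.*

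*Proof.* We first prescribe the trajectory $x_n=(a_n,h_n)$, and then define $F$ and $T$ so that they produce it. Fix numbers $1<r<b<(p+r)/2$. A large integer $n_0$ and then a large number $A$ will be chosen. Put
$$s_n=\begin{cases}\lambda_n,&n<n_0,\\ 1/(n(\log n)^r),&n\ge n_0,\end{cases}\qquad\ell_n=\sqrt{\lambda_n/s_n}.$$
Let $x_0=(0,-1)$, $x_1=(A,-1)$, and for $n\ge1$ let
$$a_{n+1}=-(1-s_n)a_n,\qquad h_{n+1}=\begin{cases}(1-\lambda_n)h_n/2,&n<n_0,\\ h_n+1/((n+1)\log(n+1)),&n\ge n_0.\end{cases}$$
Then $\varepsilon_n:=h_n-h_{n-1}\in(0,1)$ for $n\ge2$, and $h_n\to\infty$.

For $n\ge n_0$, put $\beta_n=|a_n|\ell_n$. The quotient $\ell_n/(\log n)^{(p+r)/2}$ is eventually nondecreasing, and $s_n=o(1/(n\log n))$. Thus, for all large $n_0$ and independently of $A$, the following hold on the range $n\ge n_0$:

- $\ell_n$ and $\beta_n/(\log n)^b$ are nondecreasing;
- $\ell_n\ge(\log n)^r\ge2$;
- $s_{n-1}\le1/2$ and $\sum_{n\ge n_0}s_n\le1$.

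Since $\sum s_n<\infty$, we can take $A$ so large that $|a_n|\ge\max\{1,2/(b-r)\}$ for all $n\ge1$.

We define $F$. For $n\ge n_0$, let
$$D_n=|a_n-a_{n-1}|,\qquad\gamma_n=\sqrt{(\ell_n^2-1)D_n^2+\ell_n^2\varepsilon_n^2}\ge\varepsilon_n.$$
Put $g(h)=h$ for $h\le h_{n_0-1}$ and $g(h_n)=g(h_{n-1})+\gamma_n$ for $n\ge n_0$, and interpolate linearly. All slopes of $g$ are at least $1$, and its breakpoints tend to infinity. Hence $F$ is $1$-strongly monotone and boundedly Lipschitz continuous.

By construction, $\|Fx_n-Fx_{n-1}\|=\ell_n\|x_n-x_{n-1}\|$ for all $n\ge1$, and $\eta_0=L_0=1$. Along the prescribed trajectory, the algorithm therefore computes $\eta_n=1$, $L_n=\ell_n$ and exactly the step sizes $s_n$.

Next, we show that $Q_n:=s_ng(h_n)$ satisfies
$$Q_n-Q_{n-1}\ge\varepsilon_n+\varepsilon_{n+1},\qquad n>n_0.\tag{3.10}$$
Write $t=\log n$. The constants in the following $O$-terms depend only on $r$ and $b$. For $k\ge n_0$ we have $2|a_k|\le D_k\le2|a_k|(1+s_{k-1})$, so
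$$2\beta_k(1-\ell_k^{-2})\le\gamma_k\le2\beta_k(1+s_{k-1}+\varepsilon_k).$$
Since $g(h_{n_0-1})<0$ and $\beta_k\le\beta_n(\log k/t)^b$ for $n_0\le k\le n$,
$$g(h_{n-1})\le\sum_{k=n_0}^{n-1}\gamma_k\le2\beta_n\Big(t^{-b}\int_1^n(\log u)^b\,du+O(t)\Big)=2\beta_nn\Big(1-\frac bt+O(t^{-2})\Big).$$
Also $s_{n-1}/s_n-1=n^{-1}(1+r/t+O(1/n))$ and $\ell_n^{-2}\le t^{-2}$. It follows that
$$Q_n-Q_{n-1}=s_n\Big[\gamma_n-\Big(\frac{s_{n-1}}{s_n}-1\Big)g(h_{n-1})\Big]\ge2s_n\beta_n\Big(\frac{b-r}t+O(t^{-2})\Big).$$
For large $n_0$, the right-hand side is at least
$$\frac{(b-r)s_n\beta_n}{t}\ge\frac{(b-r)|a_n|}{nt}\ge\frac2{nt}.$$
This proves (3.10). By enlarging $A$, we also arrange that $Q_{n_0}\ge5/2$.

It remains to define $T$. For $n\ge n_0$, put $w_n=h_n-Q_n$. Then $w_{n_0}\le-5/2$, and (3.10) gives $w_{n-1}-w_n\ge h_{n+1}-h_n$ for $n>n_0$. In particular, $w_n$ decreases to $-\infty$. Let $\varphi(h)=h/2$ for $h\ge-1$ and $\varphi(w_n)=h_{n+1}$ for $n\ge n_0$, and interpolate linearly.

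As $|h_{n_0+1}+1/2|\le3/2$, all slopes of $\varphi$ lie in $[-1,1]$. Thus $T(a,h)=(-a,\varphi(h))$ is nonexpansive, and its only fixed point is $0$. Finally, $T(x_n-s_nFx_n)=x_{n+1}$ for every $n\ge1$. So the prescribed trajectory is the one generated by the algorithm, and $\|x_n\|\ge h_n\to\infty$. □

**Corollary 3.4.** *Consider Algorithm 3.1 with $u_n=x_{n-1}$, for nonexpansive $T$ with a fixed point and strongly monotone, boundedly Lipschitz continuous $F$. Let $\theta>0$.*

(i) *If $\lambda_n=\theta(\log n)^p/n$ for large $n$, with $-1\le p<1$, then $x_n\to x^*$ for all such $T$ and $F$ and all starting points.*

(ii) *If, for large $n$, $\lambda_n=\theta(\log n)^p/n$ with $p>1$, or $\lambda_n=\theta n^{-\alpha}$ with $0<\alpha<1$, then $\|x_n\|\to\infty$ for some such problem in $\mathbb R^2$ and some starting points.*

*Proof.* In (i), $\delta_n=O((\log n)^{p-1}/n)$ and $\delta_n^2/\lambda_n=O((\log n)^{p-2}/n)$, so Theorem 3.2 applies. Part (ii) follows from Theorem 3.3. □

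Of the control sequences in [6, Corollary 3.4], the previous iterate can therefore replace the orbit for $\lambda_n=1/n$, but not for $\lambda_n=n^{-\alpha}$ with $1/2<\alpha<1$. We do not settle the case $p=1$. The mapping in Theorem 3.3 contains a reflection, and we do not know whether such an example exists with a firmly nonexpansive $T$.

We now turn to reference points that are bounded in advance. This includes the orbit of [6], since $\|T^nx_0-x^*\|\le\|x_0-x^*\|$.

**Lemma 3.5.** *Assume* (A) *and* (C1). *If $\{u_n\}$ is bounded, then so is the sequence $\{x_n\}$ generated by Algorithm 3.1.*

*Proof.* Let $M$ bound both $\|u_n-x^*\|$ and $\|Fu_n\|/L_0$. Then $\|F_n\|\le L_n(R_n+2M)$, and (3.3) gives
$$R_{n+1}^2\le R_n^2-s_n\big[2\eta R_n^2-2\|Fx^*\|R_n-\lambda_n\eta_0(R_n+2M)^2\big].$$
Once $\lambda_n\eta_0\le\eta$, the bracket is nonnegative whenever $R_n$ exceeds some fixed $\bar R$. If $R_n\le\bar R$, then $R_{n+1}\le R_n+s_n\|F_n\|\le2\bar R+2M$. □

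The orbit thus keeps the iterates bounded. However, the iterates can approach it so closely that the step sizes become summable.

**Theorem 3.6.** *Let $\{\lambda_n\}$ satisfy* (C1)–(C3), *and consider Algorithm 3.1 with $u_n=T^{n-1}x_0$.*

(i) *Let $\psi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\psi(0)=0$ and $\psi(r)/r\to\infty$ as $r\to0$. There are a firmly nonexpansive $T$ and a strongly monotone $F$ on $\mathbb R$ satisfying* (A) *and*
$$|Fx-Fy|\le|x-y|+\psi(|x-y|),$$
*and starting points for which $x_n$ converges to a point different from $x^*$.*

(ii) *If $T$ is the projection onto a nonempty closed convex set $C$, and $F$ is strongly monotone and boundedly $\beta$-Hölder continuous with $1/2<\beta\le1$, then $x_n\to x^*$. This fails for $\beta=1/2$, even when $C=\mathscr H=\mathbb R$.*

*Proof.* (i) Put $c_n=2^{-n}$ and $K_n=2^{n+5}$. Choose a decreasing sequence $e_n\in(0,c_n/8]$ with $K_ne_n\le2^{-n}\min\{1,\psi(e_n)\}$, and define
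$$Fx=1+x+\sum_{n\ge1}K_n\min\{(x-c_n+e_n)_+,\,e_n\}.$$
This operator is $1$-strongly monotone and continuous. By concavity, $K_n\min\{r,e_n\}\le2^{-n}\psi(r)$ for all $r\ge0$, which gives the stated modulus.

Prescribe $x_0=c_1$ and, for $n\ge1$, $u_n=c_n$ and $x_n=c_n-e_n$. The secant at step $n$ has slope $1+K_n$, so $\eta_n=1+K_1$, $L_n=1+K_n$ and $s_n\le1/K_n$. Since $0<Fx_n\le3$, the point $w_n=x_n-s_nFx_n$ lies in $[3c_n/4,\,c_n-e_n)$.

Define $Tx=x$ for $x\le0$ and $Tx=c_2$ for $x\ge c_1$. Set $Tc_n=c_{n+1}$ and $Tw_n=x_{n+1}$, and interpolate linearly. The slope of $T$ is at most $e_{n+1}/e_n$ on $[w_n,c_n]$. On $[c_{n+1},w_n]$, it rises by $c_n/4-e_{n+1}$ over a length of at least $c_n/4$. All slopes therefore lie in $[0,1]$, so $T$ is firmly nonexpansive, and $Fix(T)=(-\infty,0]$. The algorithm generates the prescribed sequences. Thus $x_n\to0$, whereas $x^*=-1$.

(ii) For $n\ge2$, we have $x_n\in C$ and $u_n=u:=P_Cx_0$. By Lemma 3.5 and (3.2), only the case $\sum s_n<\infty$ needs attention. In that case $L_n\to\infty$. Since $\|x_{n+1}-x_n\|\le s_n\|F_n\|$ for $n\ge2$, the sequence converges, and its limit is $u$ because otherwise the secants would stay bounded.

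Suppose that $u\ne x^*$. By (1.1), $\langle F_n,x_n-x^*\rangle\ge\eta R_n^2$ for $n\ge2$. Hence (3.3) gives $R_{n+1}^2\le R_n^2-cs_n$ for some $c>0$ and all large $n$. With $\tau_n=\sum_{k\ge n}s_k$, we obtain
$$c\tau_n\le R_n^2-\|u-x^*\|^2=O(\|x_n-u\|).$$
Hölder continuity and the monotonicity of $\tau_n$ now give $L_n=O(\tau_n^{\beta-1})$. Therefore
$$\lambda_n=\frac{s_nL_n^2}{\eta_n}=O\big((\tau_n-\tau_{n+1})\tau_n^{2\beta-2}\big)=O\Big(\int_{\tau_{n+1}}^{\tau_n}r^{2\beta-2}\,dr\Big).$$
As $\beta>1/2$, this contradicts (C2). Hence $u=x^*$.

For $\beta=1/2$, take $T=I$, $x_0=0$, $x_1=1$ and $Fx=x+b+\sqrt{x_+}$, where $b>0$ satisfies $(1+2b)\sup\lambda_n<1$. Suppose that $1=x_1>\dots>x_n>0$, and put $y=\sqrt{x_n}$. Then $\eta_n=2$, $L_n=1+1/y$ and
$$0<\frac{s_nFx_n}{x_n}=\frac{2\lambda_n(y^2+y+b)}{(1+y)^2}\le(1+2b)\lambda_n<1.$$
By induction, all iterates with $n\ge1$ are positive, whereas $x^*=-b$. □

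Consecutive secants can thus let the iterates escape, and secants from the orbit can make them stall. Reference points that are bounded and stay away from the iterates avoid both failures.

**Theorem 3.7.** *Assume* (A) *and* (C1)–(C3). *Let $u_n$ be whichever of $x_0$ and $x_1$ is farther from $x_n$, with $u_n=x_0$ in a tie. Then Algorithm 3.1 converges strongly to $x^*$, and each iteration uses one evaluation of $T$ and one of $F$.*

*Proof.* By Lemma 3.5, $\{x_n\}$ is bounded, and hence so is $\{Fx_n\}$. Since $\|x_n-u_n\|\ge\|x_1-x_0\|/2$, the sequence $\{L_n\}$ is bounded, and (3.2) applies. The values $Fx_0$ and $Fx_1$ are available from Step 1. □

## REFERENCES

[1] G. Stampacchia, Formes bilinéaires coercitives sur les ensembles convexes, C. R. Acad. Sci. Paris 258 (1964), 4413-4416.

[2] F. Deutsch, I. Yamada, Minimizing certain convex functions over the intersection of the fixed point sets of nonexpansive mappings, Numer. Funct. Anal. Optim. 19 (1998), 33-56.

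[3] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam, pp. 473-504, 2001.

[4] H.K. Xu, T.H. Kim, Convergence of hybrid steepest-descent methods for variational inequalities, J. Optim. Theory Appl. 119 (2003), 185-201.

[5] S. He, H.K. Xu, Variational inequalities governed by boundedly Lipschitzian and strongly monotone operators, Fixed Point Theory 10 (2009), 245-258.

[6] S. He, L. Liu, X. Qin, A self-adaptive hybrid steepest descent algorithm for solving a class of variational inequalities, J. Nonlinear Funct. Anal. 2018 (2018), Article ID 49.

[7] S. He, L. Liu, A. Gibali, Self-adaptive iterative method for solving boundedly Lipschitz continuous and strongly monotone variational inequalities, J. Inequal. Appl. 2018 (2018), Article ID 350.

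[8] Y. Malitsky, Golden ratio algorithms for variational inequalities, Math. Program. 184 (2020), 383-410.

[9] Y. Malitsky, K. Mishchenko, Adaptive gradient descent without descent, Proc. Mach. Learn. Res. 119 (2020), 6702-6712.

[10] H. Ou, A. Themelis, P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936, 2026.

[11] Y. Shehu, A parameter-free adaptive reflected gradient method for monotone variational inequalities, arXiv:2609.18355, 2026.

[12] F.E. Browder, Nonlinear monotone operators and convex sets in Banach spaces, Bull. Amer. Math. Soc. 71 (1965), 780-785.

[13] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591-597.

[14] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240-256.

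[15] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957-961.

[16] R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math. 58 (1992), 486-491.

[17] T. Suzuki, Moudafi's viscosity approximations with Meir-Keeler contractions, J. Math. Anal. Appl. 325 (2007), 342-352.

[18] K. Aoyama, Y. Kimura, A note on the hybrid steepest descent methods, arXiv:1101.0881, 2011.
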